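# Logarithmic sensitivity of the separatrix in sequence processing neural networks at zero temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** The macroscopic theory of the sequential associative memory identifies the boundary of the basin of attraction with an unstable fixed point of two order parameters. We show how far this description can be carried toward the microscopic level. We treat the Hebbian network with random binary patterns, at zero temperature and at any fixed loading rate below capacity. It starts from a random cue at the critical overlap, and retrieval is judged after $(\log N)^2$ steps. We prove that redrawing $K$ of the $N$ spins of the cue changes the outcome with probability of order $[\log(2N/K)]^{-\gamma}$, provided that $K$ exceeds a fixed power of $\log N$. Here $2^\gamma$ is the multiplier of the unstable fixed point. Consequently, a single spin decides the outcome with probability at least an inverse power of $\log N$, whereas a threshold on the overlap would give $N^{-1/2}$. The best polynomial predictor of degree $D$ has mean square error of order $(\log D)^{-\gamma}$, for $D$ up to $N$ divided by a power of $\log N$. The proof extends Gaussian conditioning to binary patterns through a local limit theorem.

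## 1. Introduction

Statistical mechanics describes the relaxation of a large network by a few order parameters. For an associative memory, a main purpose of this description is to predict whether a given cue will be completed correctly. It is therefore natural to ask how well the macroscopic basin of attraction represents the microscopic one.

The sequential associative memory is a good test, because its macroscopic dynamics close. Amari derived them at zero temperature by assuming Gaussian crosstalk noise [1]. Düring, Coolen and Sherrington obtained the capacity $\alpha_c\simeq0.269$ by the path-integral method [2]. Kawamura and Okada showed that the two approaches give the same transient equations, and observed that the unstable stationary state coincides with the separatrix [3]. The analysis has recently been extended to dense memories [4]. These theories take $N\to\infty$ at fixed time, so they do not resolve which cues near the separatrix succeed.

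In this paper we study these cues at zero temperature, where the outcome is a deterministic function of the cue and the patterns. We confirm the macroscopic location of the separatrix, but find that the microscopic boundary is far rougher than any surface defined by order parameters. We obtain matching upper and lower bounds on the accuracy of its polynomial descriptions.

Two instabilities compete. A deviation from the unstable state grows by a factor $\lambda$ per step, so noise produced at time $t$ affects the outcome with weight $\lambda^{-t}$. Meanwhile, a small distance $d$ between two trajectories grows to order $\sqrt d$ in one step. Their noises therefore separate after $\log_2\log(1/d)$ steps, when the remaining weight is $[\log(1/d)]^{-\log_2\lambda}$.

The square-root growth is known for diluted and layered memories [5, 6]. The resulting $\log\log N$ scale appears in rigorous work on feedforward sign networks with independent Gaussian layers [7]. Uncertainty of the final state was introduced for low-dimensional systems in [8], where it follows a power law. We know of no earlier derivation of the logarithmic law, or of any sharp sensitivity estimate for the basin boundary of a recurrent Hebbian network at extensive loading.

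The difficulty is that one binary matrix is reused at every step. The conditioning method [9] and its long-time version [10] require Gaussian matrices. Universality theorems such as [11] concern limiting averages at fixed times, whereas we need fluctuations of order $N^{-1/2}$ at growing times. We therefore count the binary matrices compatible with a trajectory. Sah and Sawhney used enumeration in a similar spirit for majority dynamics [12]. Our count follows the Fourier method of [13, 14], and we borrow the smoothing of lattice Gaussians from [15].

The second section gives the model and the results, and the third states the conditioning lemma. The fourth derives the transient dynamics of one and of two trajectories. The fifth treats the retrieval process at the separatrix. The Fourier integral is evaluated in the Appendix.

## 2. Sequence Processing Neural Network

### 2.1 Model and macroscopic equations

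Let $p=\lfloor\alpha N\rfloor$. The components $\xi_i^\mu$ are independent fair signs, and $\mu$ is taken modulo $p$. The dynamics are

$$
\sigma_i(t+1)=\operatorname{sgn}\sum_jJ_{ij}\sigma_j(t),\qquad J_{ij}=\frac1N\sum_\mu\xi_i^{\mu+1}\xi_j^\mu, \tag{1}
$$

with $\operatorname{sgn}0=1$. Write $\langle a,b\rangle=a\cdot b/N$ and

$$
m(t)=\langle\xi^t,\sigma(t)\rangle,\qquad v(t)=\sum_{\mu\ne t}\langle\xi^\mu,\sigma(t)\rangle^2,\qquad x_t=m(t)/\sqrt{v(t)} .
$$

The crosstalk variance $v$ corresponds to $\alpha r$ in [3]. At zero temperature, the equations of [3] are $v(0)=\alpha$ and

$$
m(t+1)=\operatorname{erf}(x_t/\sqrt2),\qquad v(t+1)=\alpha+\kappa(x_t)^2,\qquad \kappa(x)=\sqrt{2/\pi}\,e^{-x^2/2}. \tag{2}
$$

They reduce to $x_{t+1}=f(x_t)$, where $f$ is odd, bounded and increasing, and $f'(0)<1$.

A positive fixed point solves $\alpha=a(x)$, where

$$
a=\kappa^2(H^2-1),\qquad H(x)=\frac{\operatorname{erf}(x/\sqrt2)}{x\kappa(x)}=\sum_{j\ge0}\frac{x^{2j}}{(2j+1)!!}.
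$$

We have $xa'/2=\kappa^2(x^2+H-H^2)$, and $H(H-1)/x^2$ increases from $1/3$ to infinity. Thus $a$ rises from $0$ to a unique maximum $\alpha_c$ and then decreases to $0$. At a fixed point, $f'=1+xa'/[2(\alpha+\kappa^2)]$. For $0<\alpha<\alpha_c$ there are therefore exactly two positive fixed points $x_u<x_s$, and $f'(x_u)>1>f'(x_s)$. Put

$$
m_c=\sqrt\alpha\,x_u<1,\qquad \lambda=f'(x_u),\qquad \gamma=\log_2\lambda .
$$

For $\alpha=0.2$, these are approximately $0.39$, $1.22$ and $0.29$.

### 2.2 Results

Given the patterns, the cue $\sigma(0)$ has independent spins with means $m_c\xi_i^0$. Let $t_N=\lceil(\log N)^2\rceil$. The *outcome* $F$ is $+1$ if $m(t_N)>\operatorname{erf}(x_u/\sqrt2)$, and $-1$ otherwise. The proof shows that each outcome has probability tending to $1/2$, and that $m(t_N)$ is correspondingly close to $\operatorname{erf}(x_s/\sqrt2)$ or to $0$.

Obtain a second cue $\sigma'(0)$ by redrawing $K$ uniformly chosen spins, and let $P_K$ be the probability that the two outcomes differ. For a function $\Phi$ of the cue and the patterns, let $I(\Phi)$ be the probability that reversing one uniformly chosen spin of the cue changes $\Phi$. All probabilities include the patterns.

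**Theorem 1.** Fix $0<\alpha<\alpha_c$. There are $A,c,C>0$, depending only on $\alpha$, such that for large $N$ and $(\log N)^A\le K\le N$,

$$
c\Big(\log\frac{2N}K\Big)^{-\gamma}\le P_K\le C\Big(\log\frac{2N}K\Big)^{-\gamma}. \tag{3}
$$

Moreover, $c(\log N)^{-\gamma-A}\le I(F)\le C(\log N)^{-\gamma}$.

**Theorem 2.** Under the same assumptions, the following hold.

(a) Every rule $\Phi$ with values $\pm1$ and $I(\Phi)\le(\log N)^{-A-\gamma-1}$ satisfies $\mathrm{Prob}[\Phi\ne F]\ge c(\log N)^{-\gamma}$.

(b) For $2\le D\le N(\log N)^{-A-\gamma-1}$,

$$
E_\xi\min_{\deg\Phi\le D}E_{\sigma(0)}(F-\Phi)^2\asymp(\log D)^{-\gamma}.
$$

The minimum is over real polynomials in the cue, whose coefficients may depend on the patterns.

Here $\asymp$ denotes equality up to factors depending only on $\alpha$. We will see that (a) covers every rule built from at most $N^{0.49}$ polynomial inequalities of bounded degree. The initial overlaps and the first four cumulants of the initial crosstalk noise are such polynomials.

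## 3. Conditioning on Binary Patterns

From now on, $L$ denotes a bound $(\log N)^C$ that may change from line to line. **Its exponent does not depend on $A$.** We write $L_A$ when the exponent may depend on $A$. The abbreviation w.o.p. means with probability $1-O(N^{-10})$. The norm $|\cdot|$ is Euclidean, and $P_W$ is the projection onto the columns of $W$.

Let $X$ be a uniformly random $n\times n'$ sign matrix, with $cN\le n,n'\le N$. A *left query* $s\in\{0,1\}^n$ returns $X^Ts$. A *right query* $\omega\in\mathbb Z^{n'}$, with $|\omega|_\infty\le N$, returns $X\omega$. We make at most $L$ queries adaptively, and collect them as the $k$ columns of $\Sigma$ and the $l$ columns of $W$.

Let $\hat s_j$ and $\hat\omega_j$ be their Gram–Schmidt orthonormalizations. The *innovations* are

$$
g_j=P_W^\perp X^T\hat s_j,\qquad z_j=P_\Sigma^\perp X\hat\omega_j,
$$

where $W$ and $\Sigma$ are taken at the moment of the query. Let $\Pi$ be the projection onto the space $\mathcal V=\{\Sigma B+UW^T\}$. Knowing the answers is equivalent to knowing

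$$
M=\Pi X=\sum_j\hat s_jg_j^T+\sum_jz_j\hat\omega_j^T. \tag{4}
$$

Fix $\Delta\le N^{3/4}$ such that $\delta=N/\Delta^2$ is below a sufficiently high inverse power of $\log N$. We call the queries *regular* if they satisfy three conditions.

- **(R1)** After any $\Delta$ rows of $\Sigma$ are deleted, each coordinate vector of $\mathbb Z^k$ is an integer combination of the remaining rows, with coefficients of $\ell^1$ norm at most $L$.
- **(R2)** The least singular value of $W$ is at least $N^{2/5}$, and the diagonal entries of $P_W$ are at most $L/N$.
- **(R3)** If $a\in[-\frac12,\frac12]^l$ and $\operatorname{dist}(Wa,\mathbb Z^{n'})^2\le\sqrt N$, then $|Wa|_\infty\le\frac12$.

These conditions are preserved when columns are deleted.

**Lemma 1.** Suppose that the queries, including a new right query, are regular, and that all earlier innovations have entries bounded by $L$. Let $\tau$ be the distance of the new query from the span of the earlier right queries. Then $\tau\ge N^{1/4}$. The conditional law of the new innovation $z$ is within $L\delta^{1/3}$ in total variation of a law $\nu$ with the following properties.

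(a) $\nu\le e^L\prod_i\nu_i$, where $\nu_i$ is the probability law proportional to $e^{-z_i^2/2}$ on a coset of $(2/\tau)\mathbb Z$.

(b) One can couple $z\sim\nu$ with a standard Gaussian vector $G$ so that $z=P_\Sigma^\perp G+r$ and, for each fixed vector $u$, w.o.p.

$$
|r\cdot u|\le L|u|/\tau,\qquad \big||z|^2-|G|^2\big|\le L(1+\sqrt N/\tau).
$$

The same holds for a left query, with $\Sigma$ and $W$ exchanged. The exponents in (a) and (b) depend only on the bound for the number of queries.

The proof is in the Appendix. By the last sentence, the exponents in (R1) and (R2) affect only the total variation error, so they do not grow under iteration.

## 4. Transient Dynamics

### 4.1 Exposure of the patterns

We apply Lemma 1 in two runs.

- The *single run* follows $\sigma$ up to time $t_N$, with $\Delta=N^{3/4}$. In this run $L_A=L$.
- The *pair run* follows $\sigma$ and $\sigma'$ up to time $t_1=\lceil C_1\log\log N\rceil$, with $\Delta=\sqrt N(\log N)^{A/4}$. Here either $K=\lceil(\log N)^A\rceil$ or $K\ge N^{3/4}$.

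The constant $C_1$ is chosen after the single run, and $A$ is chosen last. In particular $C^{t_1}\le L$. Let $R$ be the set of redrawn sites in the pair run with small $K$, and let $R=\emptyset$ otherwise.

Multiplying row $i$ of the patterns and all spins at site $i$ by $\sigma_i(0)$, we may assume that $\sigma(0)=\mathbf 1$. This changes only the rule for ties and the law of $\xi^0$. We expose the cues, the patterns $\xi^0,\dots,\xi^{t_N+1}$, and the rows in $R$. The remaining entries form $X$, whose rows and columns we call the *bulk*.

For $q\in\mathbb R^N$, put

$$
y_\mu(q)=\langle\xi^\mu,q\rangle,\qquad w(q)=(y_{\mu-1}(q))_{\mu\in\text{bulk}},\qquad \hat w=w/|w|.
$$

Let $\sigma^\pm=(\sigma\pm\sigma')/2$. The *states* at time $t$ are $\sigma(t)$ in the single run, and $\sigma^\pm(t)$ rescaled to length $\sqrt N$ in the pair run.

At time $t\ge1$, the left queries are the bulk parts of $s=(\mathbf 1+\sigma(t))/2$ and, in the pair run, of $s=(\mathbf 1+\sigma'(t))/2$. They are followed by the right queries $\lfloor Nw(s)/2\rfloor$. At time $0$ we use $s=\mathbf 1$ and $s=\sigma^-(0)$, and insert the right query $\mathbf 1$ after the left queries. If $R\ne\emptyset$, then $\sigma^-(0)$ needs no left query. Its right query is then the sum of $\lfloor Nw(s)/2\rfloor$ over the coordinate vectors $s$ of its support.

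All entries of $Nw(s)$ have the same parity. Hence $W$ spans $\mathbf 1$ and the vectors $w(q)$ of all states so far, and the answers determine the dynamics.

We count the rows in $R$ among the $g_j$, with coordinate vectors as their $\hat s_j$. By (4), on the bulk,

$$
y(q)=\sum_j\langle q,z_j\rangle\hat\omega_j+\mathcal Gq,\qquad \mathcal Gq=\sum_j\langle q,\hat s_j\rangle g_j. \tag{5}
$$

In the pair run, let $d_t$ be the fraction of disagreeing spins. Put $w^\pm=w(\sigma^\pm(t))$ and $e_t=|w^-|^2/(|w^+|^2+|w^-|^2)$. The deterministic counterparts are $\bar d_0=\bar e_0=(1-m_c^2)K/(2N)$ and

$$
\bar d_{t+1}=\mathcal D(\bar e_t),\qquad
\bar e_{t+1}=\frac{\alpha\bar d_{t+1}+\kappa(x_u)^2\bar e_t}{\alpha+\kappa(x_u)^2},\qquad
\mathcal D(e)=\frac1\pi\int_{1-2e}^1\frac{\exp[-x_u^2/(1+u)]}{\sqrt{1-u^2}}\,du. \tag{6}
$$

Here $\mathcal D(e)$ is the probability that two Gaussians with mean $x_u$, variance $1$ and correlation $1-2e$ have opposite signs. Thus $\bar e_t\le1/2$ and $\bar e_{t+1}\asymp\sqrt{\bar e_t}$. Iteration gives, uniformly in $t$,

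$$
\bar d_t\asymp\bar e_t\asymp\bar e_0^{\,2^{-t}}. \tag{7}
$$

**Lemma 2.** In either run, outside an event of probability $L\delta^{1/3}$, the queries are regular and the following hold at every time $t$.

- **(H1)** Each state has $|w(q)|\asymp1$. Also $|y_\mu(q)|\le L/\sqrt N$ for $t<\mu<p$, and $|y_\mu(q)|\le L_A/\sqrt N$ for $0\le\mu<t$.
- **(H2)** The cosines between states of different times, between their vectors $w$, and between these vectors and $\mathbf 1$ are at most $\varepsilon=N^{-1/3}$ in modulus.
- **(H3)** Each trajectory satisfies $m(0)=m_c$, $v(0)=\alpha$ and each step of (2), up to errors $L/\sqrt N$.
- **(H4)** In the pair run, $d_t/\bar d_t$ and $e_t/\bar e_t$ are $1+O(L\delta^{2/3})$. The cosine between $w^+$ and $w^-$, and the ratio $y_t(\sigma^-)/|w^-|$, are $O(N^{-1/5})$.

The rest of this section proves Lemma 2 by induction, stopping at the first failure. We first complete the single run and apply it to each trajectory. The pair run thus inherits (H3), which gives

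$$
|x_t-x_u|+|m(t)-m'(t)|+|v(t)-v'(t)|\le L/\sqrt N\qquad(t\le t_1). \tag{8}
$$

### 4.2 Absence of self-interaction

Let $S$ be the cyclic shift of the bulk columns. Apply subgaussian concentration and the Hanson–Wright inequality under the product law of Lemma 1(a). W.o.p., all innovations have entries at most $L$, and the following hold entrywise.

- The $z_j$ and the exposed patterns have Gram matrix $N\,\mathrm{Id}+O(L\sqrt N)$.
- The vectors $\mathbf 1$ and $S^rg_j$, $0\le r\le k+2$, have Gram matrix $\alpha N\,\mathrm{Id}+O(L\sqrt N)$.

By (5) and induction, $W$ lies in the span of $\mathbf 1$, the first $k+2$ bulk coordinate vectors, and the $S^rg_j$ with $r\ge1$. After normalization, these vectors are nearly orthonormal, and each has inner product $O(L)$ with every unshifted $g_j$. Therefore

$$
|P_Wg_j|\le L_A,\qquad |P_W\mathcal Gq|\le \frac{L_A}{\sqrt N},\qquad \mathcal Gq\cdot\mathcal Gq_*=\alpha\langle q,q_*\rangle+O\Big(\frac{L_A}{\sqrt N}\Big) \tag{9}
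$$

for states $q,q_*$.

We also have $|\mathcal Gq|_\infty\le L/\sqrt N$. For the rows in $R$, this uses Hoeffding's inequality at time $0$, and later the bound $|q|_\infty\le N^{1/4}$, which follows from (7).

At time $0$ we have $y(q)=\mathcal Gq$ on the bulk. Then (H1)–(H4) follow from (9), Hoeffding's inequality, and the Chernoff bound $d_0/\bar d_0=1+O(K^{-1/3})$.

### 4.3 One time step

Call the right queries of time $t$, other than $\mathbf 1$, *new*. Couple their innovations with independent standard Gaussian vectors $G_j$. For a state $q$ at time $t$, equation (4) gives on the bulk

$$
\frac{Jq}{|w(q)|}=\frac{y_t(q)}{|w(q)|}\xi^{t+1}+G(q)+b(q)+r(q), \tag{10}
$$

where

$$
G(q)=\sum_{\text{new}}(\hat\omega_j\cdot\hat w)G_j,\qquad
b(q)=\sum_{\text{old}}(\hat\omega_j\cdot\hat w)z_j+\sum_{\substack{\mu\text{ exposed}\\ \mu\ne t+1}}\frac{y_{\mu-1}(q)}{|w|}\xi^\mu+b_\Sigma .
$$

The vector $b_\Sigma$ lies in the span of $\Sigma$, and $|b_\Sigma|\le L_A$ by (9). The entries of $G(q)$ have variance $1-O(L\varepsilon^2)$. By (H1), (H2) and the bound $(P_\Sigma)_{ii}\le L/\Delta$ proved in the Appendix,

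$$
\langle b,b\rangle\le L\varepsilon^2,\qquad |b|_\infty\le N^{-1/5},\qquad |\langle b,\xi^{t+1}\rangle|\le L\varepsilon^2. \tag{11}
$$

For the first new query, $\tau\asymp N$. For the second, $\tau\ge c\sqrt N$, and the components of $Nw(\sigma)$ and $Nw(\sigma')$ along $\hat\omega_j$ are at most $4\tau$. The remainders $r$ therefore change the fields of $\sigma$ and $\sigma'$ by at most $L/N$.

The vector $b$ depends on $G$, but it lies in a previously known space of dimension at most $L$. Take an $N^{-2}$-net, in the maximum norm, of its admissible values. The net has $e^L$ points, so Bernstein's inequality applies to all of them at the cost of a factor $L$. At every net point, w.o.p., at most $L$ sites have a field within $L/N$ of zero. We may thus compute with a deterministic $b$ and with $r=0$, at the cost of altering $L$ spins. This also disposes of ties.

In the pair run, (H4), (8) and (11) now give

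$$
d_{t+1}=\mathcal D(e_t)\,[1+O(N^{-1/6})]. \tag{12}
$$

Indeed, the Gaussian means and covariances are perturbed by $O(N^{-1/5})$, and the expected number of disagreements exceeds $\sqrt N$.

Let $\tilde q$ be a state at time $t+1$. Its entry $\tilde q_i$ is an odd function of $(\xi_i^{t+1},G_i+b_i)$ with bounded second moment. Expanding the Gaussian density gives

$$
E\tilde q_i=c_0\xi_i^{t+1}+\sum_qk_qb_i(q)+O(|b_i|^2),\qquad c_0,k_q=O(1).
$$

Oddness makes $k_q$ independent of $\xi_i^{t+1}$. For a previously known vector $o$ on the bulk, with $\langle o,o\rangle\le C$ and $|o|_\infty\le N^{1/4}$, Bernstein's inequality yields

$$
\langle\tilde q,o\rangle=c_0\langle\xi^{t+1},o\rangle+\sum_qk_q\langle b(q),o\rangle+O\big(LN^{-1/2}+L\varepsilon^2|o|_\infty\big). \tag{13}
$$

Define the response vector $\rho(\tilde q)=\sum_qk_q\hat w(q)$. It extends linearly in $\tilde q$, and direct differentiation gives

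$$
\rho(\sigma(t+1))=\kappa(x_t)\hat w(\sigma(t))+O(L\varepsilon^2). \tag{14}
$$

We claim that $\langle\tilde q,z_j\rangle=\rho\cdot\hat\omega_j+O(L_A/\sqrt N)$ for all $j$. For old $j$ this is (13). For new $j$, Lemma 1(b) replaces $z_j$ by $G_j$, and Gaussian integration by parts gives the mean at $b=0$. By oddness, the term linear in $b$ is a combination of the $\langle b(q),\xi^{t+1}\rangle$, which (11) bounds.

After the left queries of time $t+1$, equation (5) therefore becomes

$$
y(\tilde q)=\rho(\tilde q)+\mathcal G\tilde q+u,\qquad u\in\operatorname{span}W,\quad |u|\le L_A/\sqrt N. \tag{15}
$$

With (9), and with $\rho=0$ at time $0$, we obtain

$$
w(\tilde q)\cdot w(q_*)=\rho(\tilde q)\cdot\rho(q_*)+\alpha\langle\tilde q,q_*\rangle+O(L_A/\sqrt N). \tag{16}
$$

The passage from $y$ to $w$ changes one boundary coordinate, which is controlled by (H1), proved next. Equation (16) is a finite-$N$ form of the covariance recursion of [3].

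### 4.4 Macroscopic estimates

**Proof of (H1) and (H3).** Use (15) and (R2) for bulk patterns, and (13) for exposed ones. For $\mu\ne t$, they give

$$
y_{\mu+1}(\tilde q)=\sum_qk_q\frac{y_\mu(q)}{|w(q)|}+O(L_A/\sqrt N).
$$

If $t<\mu<p-1$, the error is $O(L/\sqrt N)$. This is because $|u|_\infty\le L_A/N$, and because an exposed future pattern has $|P_\Sigma\xi^{\mu+1}|\le L$.

In the pair run, the amplification is at most $C^{t_1}\le L$. In the single run, the ratio $y_\mu/|w|$ is multiplied at each step by $\kappa/\sqrt{\alpha+\kappa^2}+o(1)$, which is bounded away from $1$. Together with (16), this proves (H1). In the single run, (H3) follows from (14), (16), and (13) with $o=\xi^{t+1}$.

**Proof of (H2) in the single run.** Put $\kappa_t=\kappa(x_t)$ and $\kappa_{-1}=0$, and let $\chi_{t,t'}$ be the cosine between the vectors $w$ at times $t>t'$. By (13),

$$
\langle\sigma(t+1),\sigma(t'+1)\rangle=\kappa_t\kappa_{t'}\chi_{t,t'}+O(L/\sqrt N).
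$$

Equation (16) then gives

$$
\chi_{t+1,t'+1}=\frac{(1+\alpha)\kappa_t\kappa_{t'}}{\sqrt{(\alpha+\kappa_t^2)(\alpha+\kappa_{t'}^2)}}\,\chi_{t,t'}+O(L/\sqrt N).
$$

The multiplier is at most $1$, since $\kappa<1$. By (15), the cosine with $\mathbf 1$ likewise has multiplier $\kappa_t/\sqrt{\alpha+\kappa_t^2}$. All these cosines therefore remain $O(L/\sqrt N)$.

**Proof of (H2) in the pair run.** The rows in $R$ contribute at most $L_AN^{-3/8}$ to $\langle\tilde q,q_*\rangle$ for an earlier state $q_*$. This follows from (7), except for the pair $\sigma^-(1),\sigma^-(0)$.

For that pair, we show that $\sigma^-(1)$ vanishes on $R$. At a site $i\in R$, the spins in $R$ contribute $O(L_A/\sqrt N)$ to the initial field. The rest of the field is common to both cues. Given the other rows and the exposed patterns, it is a shifted sum of independent signs, with variance of order $1$ and coefficients $O(L/\sqrt N)$. By the Berry–Esseen theorem, a disagreement in $R$ has probability at most $L_A/\sqrt N$.

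Let $\varepsilon_t$ be the largest cosine in (H2) up to time $t$. Equations (13), (15) and (16) give $\varepsilon_{t+1}\le L\varepsilon_t+L_AN^{-3/8}$. Hence $\varepsilon_t\le N^{-3/8+o(1)}<\varepsilon$ for $t\le t_1$.

**Proof of (H4).** By (8) and (14),

$$
|\rho(\sigma^-(t+1))|^2=\kappa(x_u)^2e_t+O(L\sqrt{e_t/N}).
$$

Equations (12) and (16) show that $(d_t,e_t)$ obeys (6) with relative error $O(N^{-1/6})$ per step. This recursion has bounded logarithmic derivative. The total relative error is therefore at most $C^{t_1}(K^{-1/3}+N^{-1/6})\le L\delta^{2/3}$.

The other two bounds follow from (8), from $4w^+\cdot w^-=|w(\sigma)|^2-|w(\sigma')|^2$, and from $|w^-|\ge N^{-1/4}$ at positive times.

### 4.5 Regularity of the queries

Condition (R1) is checked before the left queries of each time. Conditions (R2) and (R3) are checked before the right queries.

**(R1) in the pair run.** By (10), a site takes each of the values $(\sigma_i,\sigma_i')=(-,-)$ and $(+,+)$ with probability at least $c$, and $(+,-)$ with probability at least $cd_t$.

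Consider the sites with $\sigma_i^-(0)=0$ and value $(-,-)$ at every positive time. Consider also the classes that differ from this one at exactly one time, by having $(+,+)$, $(+,-)$ or, if $R=\emptyset$, $\sigma_i^-(0)=1$. By the uniform Bernstein bound, each class has at least $c^{t_1}\sqrt N(\log N)^{A/2}>\Delta$ sites when $A$ is large. Every coordinate vector is a row from one of these classes or a difference of two such rows.

**(R1) in the single run.** Round the $x_t$ to multiples of $1/N$. Apart from $LN^{4/5}$ sites, $\sigma_i(t+1)=\operatorname{sgn}(x_t\xi_i^{t+1}+G_{t,i})$ at all times. There are $e^L$ rounded sequences. For each fixed sequence, these signs produce independent rows, each consisting of a $1$ followed by fair bits.

Let $k_0=t_N+1\ge k$, and divide the rows into blocks of size $2k_0^3$. By the pigeonhole principle, any $k_0^2$ rows satisfy a nontrivial relation with coefficients $0,\pm1$. Thus all but at most $k_0^2$ rows of a block occur in such a relation. Flipping bit $j$ of one of these rows turns the relation into a representation of the $j$th coordinate vector, up to sign.

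Flipping bit $j$ of a uniformly chosen row preserves the law of the block. Hence this coordinate vector lacks a representation with probability at most $1/(2k_0)$. With probability at least $1/2$, the block represents all the coordinate vectors of the bits, and then also the first one by subtraction.

There are consequently $N/L$ such blocks, except with probability $e^{-N/L}$. This survives the union bound over sequences and the deletion of $\Delta+LN^{4/5}$ rows.

**(R2).** The vectors $\mathbf 1/\sqrt{n'}$ and $\hat w(q)$ form a nearly orthonormal basis of the span of $W$, with entries $O(L/\sqrt N)$. This bounds the diagonal of $P_W$. The vectors $\mathbf 1$ and $Nw(\sigma^\pm(t))$, or $Nw(\sigma(t))$ in the single run, have length at least $c\sqrt N$. They are combinations of the columns of $W$ with coefficients at most $L_A$. The least singular value of $W$ is therefore at least $\sqrt N/L_A$.

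**(R3).** Let $s_j$ run first through the coordinate vectors of $R$ and then through the vectors $s$ used for left queries. Put $\eta_j=\lfloor Ny(s_j)/2\rfloor$ on the bulk. For the moment, ignore the first $k+2$ coordinates. Then the columns of $W$ are $\mathbf 1$ and sums of the $S\eta_j$ over disjoint sets of indices.

The definition of $g_j$ and the singular value bounds give an expansion

$$
g_j=\eta_j/c_j+(\text{a combination of }\mathbf 1,\ \eta_i,\ S\eta_i\text{ with }i<j), \tag{17}
$$

with coefficients at most $L_A$. Here $c_j=\tau_j/2$ for a query, and $c_j=1/2$ for a row in $R$.

Regard $Wa$ as a formal combination of $\mathbf 1$ and the $S^r\eta_j$. Starting from the last $j$, reduce the coefficients of the $S^r\eta_j$ modulo $1$, and replace $\eta_j$ using (17). We end with

$$
u=a_0\mathbf 1+\sum_{r,j}a_{rj}S^rg_j,\qquad |a_0|\le\tfrac12,\quad |a_{rj}|\le c_j/2,
$$

whose formal expansion is congruent to that of $Wa$ modulo integers.

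Under Lemma 1(a), for $|a|\le c_j/2$, Poisson summation shows that $Ee^{2\pi iag_{j\mu}}$ is $\phi_j(a)=e^{-2\pi^2a^2}$ up to $O(e^{-c\tau_j^2})$. For a row in $R$, it is $\phi_j(a)=\cos2\pi a$. In both cases $0\le\phi_j(a)\le e^{-ca^2}$.

At each replacement, changing one entry of $g_j$ changes the empirical characteristic function by $O(k/N)$. McDiarmid's inequality and a net of $e^{L_A}$ coefficient arrays give, w.o.p. and uniformly in $a$,

$$
\frac1{n'}\sum_\mu e^{2\pi i(Wa)_\mu}=e^{2\pi ia_0}\prod_{r,j}\phi_j(a_{rj})+O(N^{-2/5}).
$$

Under the hypothesis of (R3), the real part of the left side is $1-O(N^{-1/2})$. Thus $a_0^2+\sum a_{rj}^2=O(N^{-2/5})$. The entries of $u$ and its formal coefficients are then $O(L_AN^{-1/5})$.

The formal coefficients of $Wa$ lie in $[-\frac12,\frac12]$, so the congruence forces $Wa=u$. By (R2), the ignored coordinates are also $O(L_AN^{-1/5})$. This proves (R3) and completes Lemma 2. ∎

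## 5. Retrieval Process at the Separatrix

### 5.1 The variable that decides the outcome

Define

$$
\zeta_0=\sqrt N(x_0-x_u),\qquad \zeta_{t+1}=\sqrt N\,[x_{t+1}-f(x_t)],\qquad Z=\sum_{t=0}^{t_1}\lambda^{-t}\zeta_t .
$$

The single run gives $|\zeta_t|\le L_0$ for all $t\le t_N$, where $L_0$ is a fixed power of $\log N$. Choose $C_1$ so that $\lambda^{t_1}\ge L_0(\log N)^{\gamma+2}$ and $2^{t_1}\ge\log N$. Linearization gives

$$
x_{t_1}-x_u=\lambda^{t_1}Z/\sqrt N+O(L/N).
$$

If $|Z|\ge(\log N)^{-\gamma-1}$, this deviation is much larger than every later one-step error. It keeps its sign and grows geometrically until it leaves a fixed neighborhood of $x_u$. Within $O(\log N)$ steps, $x_t$ then comes within $o(1)$ of $x_s$ or $0$, and stays there until $t_N$. Hence, on the event of Lemma 2,

$$
F=\operatorname{sgn}Z\qquad\text{whenever }|Z|\ge(\log N)^{-\gamma-1}. \tag{18}
$$

### 5.2 Joint fluctuations

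We now work in the pair run. Let $G$ be the standardized Gaussian part of the field of $\sigma(t)$, and put $G_i^*=\xi_i^{t+1}G_i$. Let $\Gamma$ be the standardized combination, prescribed by $\mathcal G\sigma(t+1)$, of the Gaussians coupled to the left innovations of time $t+1$. We claim that

$$
\begin{aligned}
m(t+1)&=\frac1N\sum_i\operatorname{sgn}(x_t+G_i^*)+O(N^{-3/5}),\\
v(t+1)&=\Big[\frac1N\sum_iG_i^*\operatorname{sgn}(x_t+G_i^*)\Big]^2+\frac{|\Gamma|^2}N+O(N^{-3/5}).
\end{aligned} \tag{19}
$$

Removing $b$ changes spin $i$ with probability $O(|b_i|)$. By the uniform Bernstein bound, the two centered averages change by at most $L\sqrt{\varepsilon/N}$. Their means change by $O(L\varepsilon^2)$, by oddness and (11). Both errors are $O(LN^{-2/3})$.

For the second line of (19), apply (5) to $\sigma(t+1)$.

- The first sum has component $\langle\sigma(t+1),G\rangle+O(L\varepsilon^2)$ along $\hat w(\sigma(t))$. Its remaining component is $O(L_A/\sqrt N)$.
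- The old $g_j$ contribute a vector of length $O(L\varepsilon)$, and the new ones are orthogonal to $W$. By Section 4.2, all cross terms are $O(L_A\varepsilon^2)$.
- Lemma 1(b) replaces the squared lengths and the mutual inner product of the new $g_j$ by those of their Gaussians, with error $LN^{1/4}$.

This proves (19).

Taylor expansion of $m/\sqrt v$ now gives

$$
\zeta_{t+1}=\frac1{\sqrt N}\sum_i\big[h_t(G_i^*)-Eh_t\big]-\frac{c_3}{\sqrt N}\sum_\mu(\Gamma_\mu^2-1)+O(N^{-1/10}), \tag{20}
$$

where $h_t(u)=(c_1-c_2u)\operatorname{sgn}(x_t+u)$, and $c_1,c_2,c_3>0$ depend only on $\alpha$. The formula for $\zeta_0$ has the same form with other constants, and its first sum is over the centered cue variables $\xi_i^0\sigma_i(0)$. The same formulas hold for $\sigma'$.

Take the sums in the order in which they are exposed. Given the past, each is a sum of independent centered pairs, with one component for each trajectory. The correlation of $G_i,G_i'$ is $1-2e_t$, and that of $\Gamma_\mu,\Gamma_\mu'$ is $1-2d_{t+1}$, up to $O(L/\sqrt N)$.

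By (H4) and (8), the conditional covariances are within $L\delta^{1/3}$ of the deterministic values obtained from $x_u,\bar e_t,\bar d_{t+1}$. Third moments are bounded. Successive Lindeberg replacement therefore gives

$$
|E\Psi(Z,Z')-E\Psi(\bar Z,\bar Z')|\le L\delta^{1/3}\|\Psi\|_{C^3}, \tag{21}
$$

where $(\bar Z,\bar Z')$ is a centered exchangeable Gaussian pair. If the run is stopped, we continue it with independent Gaussian increments, which costs only the failure probability.

At the deterministic parameters, the first sum of (20) contributes at most $C(\mathcal D(\bar e_t)+\bar e_t)$ to the variance of $\zeta_{t+1}-\zeta_{t+1}'$. The second contributes a positive constant times

$$
E(\Gamma_\mu^2-\Gamma_\mu'^2)^2=16\bar d_{t+1}(1-\bar d_{t+1}).
$$

This variance is thus of order $\bar e_{t+1}$. At time $0$ it is likewise of order $\bar e_0$. With $\ell=\log(1/\bar e_0)\asymp\log(2N/K)$, equation (7) gives

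$$
V_-=\operatorname{Var}(\bar Z-\bar Z')\asymp\sum_{t=0}^{t_1}\lambda^{-2t}e^{-2^{-t}\ell}\asymp\ell^{-2\gamma}. \tag{22}
$$

The last sum is dominated by $t=\log_2\ell+O(1)$. The sums over $\mu$ also show that $V_+=\operatorname{Var}(\bar Z+\bar Z')\asymp1$.

### 5.3 Proof of Theorem 1

In (21), take smooth approximations, at scale $(\log N)^{-\gamma-1}$, to the indicators of opposite signs and of the strips excluded in (18). Choose $A$ so large that the error is $O((\log N)^{-\gamma-1})$. Since $\bar Z+\bar Z'$ and $\bar Z-\bar Z'$ are independent,

$$
P_K=\frac2\pi\arctan\sqrt{V_-/V_+}+O\big((\log N)^{-\gamma-1}\big).
$$

With (22), this proves (3) for $K=\lceil(\log N)^A\rceil$ and for $K\ge N^{3/4}$.

For fixed patterns, expand $F$ in the orthonormal product basis of the cue distribution [16]. If $\mathcal R$ is the redrawn set, then

$$
P_K=\frac12\sum_{T\subset\{1,\dots,N\}}E_\xi[\hat F(T)^2]\ \mathrm{Prob}[T\cap\mathcal R\ne\emptyset]. \tag{23}
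$$

Thus $P_K$ is nondecreasing in $K$. This fills the remaining range, where $\log(2N/K)\asymp\log N$. Equation (23) also gives $P_1\le P_K\le KP_1$. Since $P_1=(1-m_c^2)I(F)/2$, the bounds on $I(F)$ follow. ∎

### 5.4 Proof of Theorem 2

The triangle inequality gives $P_K\le2\,\mathrm{Prob}[\Phi\ne F]+KI(\Phi)$. Taking $K=\lceil(\log N)^A\rceil$ proves (a).

The quantity in (b) is $\mathcal E_D=\sum_{|T|>D}E_\xi\hat F(T)^2$. By (23),

$$
(1-e^{-DK/N})\,\mathcal E_D\le2P_K\le DK/N+\mathcal E_D .
$$

The choice $K=\lceil N/D\rceil$ gives the upper bound. The choice $K=\lfloor N/(C_2D(\log D)^\gamma)\rfloor$, with $C_2$ large, gives the lower bound. ∎

Finally, Kane proved that the sign of a polynomial of fixed degree on the uniform $N$-cube has total influence at most $N^{1/2+o(1)}$ [17]. Our cue is obtained by freezing each spin to $\xi_i^0$ with probability $m_c$ and drawing the others uniformly. Each polynomial inequality of bounded degree therefore has $I\le N^{-1/2+o(1)}$. A rule depending on $N^{0.49}$ of them has $I\le N^{-0.01+o(1)}$, so (a) applies to it.

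## 6. Conclusions

At zero temperature, the macroscopic equations locate the separatrix correctly, and each of their steps holds up to $N^{-1/2}$ times a power of $\log N$ for $(\log N)^2$ steps. Nevertheless, adding order parameters improves the prediction for a critical cue only very slowly. Within the range of Theorem 2, a mean square error $\epsilon$ requires polynomials of degree $\exp[\Theta(\epsilon^{-1/\gamma})]$, and this degree suffices. The exponent that governs this microscopic roughness is itself determined by the macroscopic map.

For a single reversed spin, our two bounds have different powers of $\log N$. We expect the upper bound to be sharp, but have not proved it. We also make no claim about retrieval over a whole period of the stored sequence.

## Appendix A. Multiple Fourier Integral

Let $\Pi_{i\mu}$ denote the diagonal entries of $\Pi$. For $b\in\mathbb R^k$, delete the $\Delta$ rows on which $\Sigma b$ is farthest from the integers, and apply (R1). This gives

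$$
\operatorname{dist}(\Sigma b,\mathbb Z^n)^2\ge(\Delta/L)\operatorname{dist}(b,\mathbb Z^k)^2. \tag{A1}
$$

In particular, the least singular value of $\Sigma$ is at least $\sqrt{\Delta/L}\ge N^{1/4}$, and $(P_\Sigma)_{ii}\le L/\Delta$. With (R2), we obtain the bound on $\tau$ in Lemma 1, and

$$
\Pi_{i\mu}\le L/\Delta,\qquad \sum\Pi_{i\mu}\le LN,\qquad \sum\Pi_{i\mu}^3\le L\delta. \tag{A2}
$$

If the innovations have entries at most $L$, then (4) gives $|M_{i\mu}|\le L\sqrt{\Pi_{i\mu}}$.

**Lemma 3.** Fix regular queries. Let $M$ be the projection of a matrix of odd integers, with $|M_{i\mu}|\le L\sqrt{\Pi_{i\mu}}$. Then

$$
\mathrm{Prob}[\Pi X=M]=\frac{\operatorname{covol}(2\Pi\mathbb Z^{n\times n'})}{(2\pi)^{\dim\mathcal V/2}}\,e^{-|M|^2/2-Q/12}\,[1+O(L\sqrt\delta)],
$$

where $Q=\sum(M_{i\mu}^4-6M_{i\mu}^2\Pi_{i\mu}+3\Pi_{i\mu}^2)$.

*Proof.* Tilt the law of $X$ by $e^{M\cdot X}$ and apply Fourier inversion. The probability equals the covolume times $(2\pi)^{-\dim\mathcal V}$ times

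$$
\int e^{-|M|^2-i\theta\cdot M}\prod_{j,\mu}\cosh(M_{j\mu}+i\theta_{j\mu})\,d\theta, \tag{A3}
$$

taken over the torus $\mathcal V/(\mathcal V\cap\pi\mathbb Z^{n\times n'})$.

Write $\|\cdot\|$ for the Euclidean distance to the arrays with entries in $\pi\mathbb Z$. Up to a constant factor, the modulus of the integrand is at most $e^{-\mathcal H}$, where

$$
\mathcal H(\theta)=\sum\min\Big\{1,\,-\tfrac12\log\Big(1-\frac{\sin^2\theta_{i\mu}}{\cosh^2M_{i\mu}}\Big)\Big\}.
$$

Equality holds when $|\theta|_\infty\le1$. Each summand is comparable to $\|\theta_{i\mu}\|^2$.

*Localization.* Sample $\theta$ from the density proportional to $e^{-\mathcal H}$. With probability $1-O(N^{-9})$, the matrix $\theta$, all its rows $\theta_i$ and all its columns $\theta^\mu$ satisfy

$$
\|\theta\|^2\le LN,\qquad \|\theta_i\|^2\le C\min_a\|\theta_i+Wa\|^2+L,\qquad \|\theta^\mu\|^2\le C\min_b\|\theta^\mu+\Sigma b\|^2+L. \tag{A4}
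$$

For the first bound, restrict the entries of $B$ and $U$ in $\theta=\Sigma B+UW^T$ to $[0,N^{-4}]$. This shows that the normalizing constant, relative to Haar measure, is at least $e^{-LN}$. For the second, condition on $\theta$ modulo the shifts of row $i$ by vectors $Wa$. A box of side $N^{-4}$ around a minimizing $a$ has Haar measure at least $e^{-L}$. The third bound is proved in the same way.

Delete the at most $\Delta$ rows with $\|\theta_i\|^2>LN/\Delta$. By (R1), $\Sigma$ has an integer left inverse $\Sigma^-$ supported on the other rows, whose rows have $\ell^1$ norm at most $L$. Then $\theta=\Sigma(\Sigma^-\theta)+UW^T$ for some $U$. Reducing the coefficients modulo $\pi$ gives a representative

$$
\theta=\Sigma B+UW^T,\qquad |B|^2\le LN/\Delta,\qquad |B|_\infty,|U|_\infty\le\pi/2 .
$$

Every row of $\Sigma B$ has squared length at most $LN/\Delta$. The row bound in (A4) therefore gives $\|WU_i\|^2\le LN/\Delta\le\sqrt N$. By (R3), $|WU_i|^2\le LN/\Delta$. By (R2), every entry of $UW^T$ then has square at most $L/\Delta$.

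The column bound in (A4) now gives $\|\Sigma B^\mu\|^2\le LN/\Delta$. By (A1), $|B^\mu|^2\le L\delta$. Hence this representative lies in $\mathcal K=\{\theta\in\mathcal V:|\theta|_\infty\le1\}$.

On the convex set $\mathcal K$, the function $\mathcal H$ is even and has Hessian at least $\frac12\mathrm{Id}$. Lipschitz functions under such a measure are subgaussian [18], and $\theta_{i\mu}$ has Lipschitz constant $\sqrt{\Pi_{i\mu}}$ on $\mathcal V$. All but a fraction $O(N^{-9})$ of the mass therefore lies in

$$
\mathcal K_0=\{\theta\in\mathcal V:|\theta_{i\mu}|\le\sqrt{\Pi_{i\mu}}\,\log N\text{ for all }i,\mu\}.
$$

*Expansion.* On $\mathcal K_0$, by (A2), the integrand of (A3) is

$$
\exp\big[-\tfrac12|M|^2-\tfrac12|\theta|^2-\tfrac1{12}\mathcal Q(\theta)+O(L\delta)\big],\qquad \mathcal Q(\theta)=\sum_{j,\mu}(M_{j\mu}+i\theta_{j\mu})^4 .
$$

Under the standard Gaussian law on $\mathcal V$, the polynomial $\mathcal Q$ has mean $Q$. Its variance is at most $L\delta$, by the Poincaré inequality. On $\mathcal K_0$ its Lipschitz constant is at most $L\sqrt\delta$.

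Extend its real and imaginary parts from $\mathcal K_0$ with this Lipschitz constant. By Chebyshev's inequality, their medians are within $L\sqrt\delta$ of $Q$ and $0$. Gaussian concentration then shows that the Gaussian integral of $|e^{-(\mathcal Q-Q)/12}-1|$ over $\mathcal K_0$ is $O(L\sqrt\delta)$. This evaluates the integral over $\mathcal K_0$, both with and without the modulus, and so also bounds the rest of the torus. ∎

**Proof of Lemma 1.** By (R2) and (R3), the columns of the enlarged $W$ form a basis of the integer points in their span. Some integer vector is therefore orthogonal to the earlier queries and has inner product $1$ with the new one. For a left query, (R1) gives the same conclusion.

It follows that the odd integer matrices compatible with the past give values of $z$ that fill a coset of

$$
\Lambda=(2/\tau)(\mathbb Z^n\cap\Sigma^\perp).
$$

The ratio of the new and old covolumes in Lemma 3 is $\operatorname{covol}\Lambda$. Let $\varphi$ be the standard Gaussian density on $\Sigma^\perp$. For $|z|_\infty\le L$, we obtain

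$$
\mathrm{Prob}[z\mid\text{past}]=\operatorname{covol}(\Lambda)\,\varphi(z)\,e^{-(Q_{\rm new}-Q_{\rm old})/12}\,[1+O(L\sqrt\delta)]. \tag{A5}
$$

Let $\nu$ be the probability law proportional to $\varphi$ on this coset.

The dual of $\Lambda$ is $(\tau/2)P_\Sigma^\perp\mathbb Z^n$. Every $y\in P_\Sigma^\perp\mathbb Z^n$ can be written as $u-\Sigma b$, with $u$ integral and $|b|_\infty\le1/2$. If $|y|<1/4$, then (A1) gives $|\Sigma b|_\infty\le1/2$. This forces $u=0$, and hence $y=0$. For a left query, use (R3) here.

A net for $b$ shows that at most $e^LN^{Cr^2}$ of these vectors have length at most $r$. Thus, for a suitable power $L_1$ of $\log N$,

$$
\sum_{y\in P_\Sigma^\perp\mathbb Z^n\setminus\{0\}}e^{-L_1|y|^2}\le e^{-(\log N)^2}. \tag{A6}
$$

By Poisson summation and (A6), the weights $\operatorname{covol}(\Lambda)\varphi(z)$ have total mass $1$ and Gaussian moments up to order eight, with errors smaller than every power of $N$. Since $\operatorname{covol}(\mathbb Z^n\cap\Sigma^\perp)\le\sqrt{\det\Sigma^T\Sigma}\le e^L$, property (a) follows. In particular, $|z|_\infty\le L$ w.o.p. under $\nu$.

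For Gaussian $z$, the quartic polynomial $Q_{\rm new}-Q_{\rm old}$ has mean zero, since each summand of $Q$ is a fourth Hermite polynomial. Its variance is at most $L\delta$, by the Poincaré inequality and (A2). Under $\nu$, it therefore exceeds $\delta^{1/3}$ in modulus with probability at most $L\delta^{1/3}$. With (A5), this proves the total variation bound.

Finally, let $G_0$ be an independent standard Gaussian vector on $\Sigma^\perp$, and put $\beta=L_1/\tau$. Completing the square and applying Poisson summation with (A6), the density of $(z+\beta G_0)/\sqrt{1+\beta^2}$ is $\varphi\,[1+O(e^{-(\log N)^2})]$. We may therefore identify this vector with $P_\Sigma^\perp G$, w.o.p. Then

$$
r=(\sqrt{1+\beta^2}-1)P_\Sigma^\perp G-\beta G_0,\qquad
|z|^2-|P_\Sigma^\perp G|^2=\beta^2\big(|P_\Sigma^\perp G|^2-|G_0|^2\big)-2\beta\,z\cdot G_0 .
$$

Gaussian tail bounds, together with $|P_\Sigma G|^2\le L$, give (b). ∎

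## References

1. S. Amari, in *Neural and Synergetic Computers*, ed. H. Haken (Springer, 1988).
2. A. Düring, A. C. C. Coolen and D. Sherrington, J. Phys. A **31**, 8607 (1998).
3. M. Kawamura and M. Okada, J. Phys. A **35**, 253 (2002).
4. M. Mishima, A. Sakata and K. Mimura, arXiv:2609.13987.
5. B. Derrida, E. Gardner and A. Zippelius, Europhys. Lett. **4**, 167 (1987).
6. B. Derrida and R. Meir, Phys. Rev. A **38**, 3116 (1988).
7. J. Jonasson, J. E. Steif and O. Zetterqvist, arXiv:2308.09374; J. Jonasson, arXiv:2610.27983.
8. C. Grebogi, S. W. McDonald, E. Ott and J. A. Yorke, Phys. Lett. A **99**, 415 (1983).
9. E. Bolthausen, Commun. Math. Phys. **325**, 333 (2014); M. Bayati and A. Montanari, IEEE Trans. Inf. Theory **57**, 764 (2011).
10. G. Li and Y. Wei, arXiv:2208.03313.
11. M. Bayati, M. Lelarge and A. Montanari, Ann. Appl. Probab. **25**, 753 (2015).
12. A. Sah and M. Sawhney, *Majority dynamics: the power of one*, arXiv:2105.13301.
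13. B. D. McKay and N. C. Wormald, Europ. J. Combin. **11**, 565 (1990); A. Barvinok and J. A. Hartigan, Random Struct. Algorithms **42**, 301 (2013).
14. G. Kuperberg, S. Lovett and R. Peled, Geom. Funct. Anal. **27**, 919 (2017).
15. D. Micciancio and O. Regev, SIAM J. Comput. **37**, 267 (2007); O. Regev, J. ACM **56**, article 34 (2009).
16. R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014).
17. D. M. Kane, Comput. Complexity **23**, 151 (2014).
18. M. Ledoux, *The Concentration of Measure Phenomenon* (American Mathematical Society, 2001).
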